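# Jumping over Long Intervals: Bounded Signal Temporal Logic Satisfiability Parameterized by a Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tableaux for bounded discrete-time Signal Temporal Logic (STL) use temporal jumps to avoid unrolling long intervals. We ask for which formulas jumps can remove the dependence on interval lengths altogether. We define the *condition number* κ of a formula as the least K such that moving each interval bound by at most a fraction 1/K of its value cannot change satisfiability.

We give a sound and complete tableau that decides a formula φ with n syntax nodes and m temporal operators in time 2^{O(n+mκ)}·poly(|φ|), with bounds written in binary. For every fixed formula shape, it runs in polynomial time with probability arbitrarily close to 1 after the bounds are independently perturbed by any fixed relative amount. If κ ≤ K, the bounds can also be replaced by numbers of O(m²K) bits without changing satisfiability.

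These results concern the usual STL until. They fail for the *strict* until, into which existing tableaux translate their input. For one fixed shape with a single strict until, every correct deterministic algorithm needs exponential time on infinitely many instances, however their bounds are perturbed within 25%.

## 1 Introduction

Requirements for cyber-physical systems often combine very different time scales, such as a reaction within milliseconds, a check every minute, and a mission of several hours. When they are written in STL [3] over a discrete clock, the formulas are short but their interval bounds are large. A consistency check that visits every instant then takes time exponential in the length of the input.

Melani, Bartocci, and Chiari [1] address this problem with a tableau whose JUMP rule skips repetitive instants. Zamponi et al. [2] found that the rule is incorrect and repaired it. In both versions, whether a jump is allowed depends on how the intervals are nested and how they overlap. This raises a question: *for which formulas can long intervals really be skipped?*

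**An example.** Consider the railroad requirements of [4], discussed in [1], with all bounds multiplied by N:

$$\mathsf G_{[3N,50N]}\mathsf F_{[5N,20N]}(\mathit{ang}\ge 80)\ \wedge\ \mathsf G_{[10N,60N]}\big(\mathit{ang}\ge 80\to \mathsf G_{[20N,40N]}(\mathit{ang}<60)\big).$$

This combination of nested operators is identified in [1] as a worst case for the tableau. Its inconsistency, however, does not depend on the exact bounds.

Move each bound by at most 5%. The first requirement, applied at time 7N, gives an instant u ∈ [11N, 28N] with *ang* ≥ 80. The second forces *ang* < 60 throughout [u+21N, u+38N]. The first, applied at u+17N, demands *ang* ≥ 80 somewhere in that same interval. Thus, for every N, measuring time with 5% precision is enough. In our terminology, κ ≤ 20.

**Our approach.** We let each bound count the ticks of a clock whose period is a power of two, roughly proportional to the bound. The number of node labels then depends on the precision, but not on the bounds. The ticks of all clocks form a recursive pattern, which can be crossed by repeated doubling. Rounding the intervals in one direction certifies satisfiability, and rounding them in the other certifies unsatisfiability. We increase the precision until one of the two succeeds.

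**Our contribution.**

- We decide every bounded STL formula exactly, in time 2^{O(n+mκ)}·poly(|φ|) or in space poly(|φ|, κ) (Theorem 1). There is no restriction on nesting, on the number of time scales, or on how often signals change.
- We prove that κ is small with high probability after an independent random perturbation of the bounds, whatever their magnitude (Theorem 2).
- We give a solver-independent preprocessing that shrinks all bounds to O(m²K) bits and preserves satisfiability when κ ≤ K (Theorem 3).
- We show that a fixed shape can be PSPACE-hard even if all its long intervals start at 0, and that the exponential factor in the size of our compressed witnesses is optimal (Propositions 2 and 3).
- We separate the two until operators of [1]. For κ ≤ 4, satisfiability is in PSPACE with the usual until, but NEXPTIME-hard with one strict until. For a fixed shape, the separation between polynomial and exponential time is unconditional (Theorem 4).

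**Paper organization.** Sec. 2 reviews related work, and Sec. 3 defines STL and the condition number. Sec. 4 presents and analyzes the tableau. Sec. 5 gives two optimizations, and Sec. 6 proves the lower bounds.

## 2 Related Work

The jumps of [1, 2] abbreviate a branch along which active operators are postponed. The corrected rule [2] is disabled when certain constraints from different parts of the formula may overlap in time. We know of no running-time guarantee for either rule that is polylogarithmic in the interval lengths. Our jump summarizes all branches over a period, at the price of no longer being one-pass.

Li, Vardi, and Rozier [5] show that Mission-time LTL (MLTL), which uses the strict until, is NEXPTIME-complete, and PSPACE-complete when all intervals start at 0. Bounded STL is also in NEXPTIME, since one can guess the truth values of the constraints up to the horizon. The EXPSPACE lower bound quoted in [1] concerns a logic with unbounded operators.

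In continuous time, Roohi and Viswanathan [6] obtain PSPACE for wide intervals. Yu, Lee, and Bae [7] build tableaux whose size is exponential in the formula size and the resolution of its intervals. In both constructions the interval lengths remain in clock constraints. Proposition 2 shows that, in our setting, wide intervals alone do not make a fixed shape tractable. Furia and Spoletini [8] do eliminate large distances, but for satisfiability over words of bounded variability.

Several of our tools come from earlier work:

- Two-sided rounding of metric formulas on one grid appears in [9].
- Counting block boundaries in place of time, and then pumping the blocks, is the alternating-color technique of Kupferman, Piterman, and Vardi [10]. We use a nested version with arbitrary precision.
- The doubling recursion is Savitch's [14].
- Bounding running time by a condition number, and then bounding that number under perturbation, follows Spielman and Teng [13].
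- The lower bounds adapt the encodings of counters by time offsets [15] and of inputs by grid dimensions [16].

Deciding up to a tolerance is familiar from δ-decision procedures [12]. Kleinberg and Mishra [11] give an approximation scheme for pinwheel scheduling, which is a particular conjunction of recurrence requirements. Their scheme is polynomial in the number of requirements. Ours is not, but it applies to arbitrary bounded formulas.

## 3 Signal Temporal Logic

A signal w assigns a real vector to each t ∈ ℕ. A *literal* is ⊤, ⊥, or a possibly negated linear equation or inequality with rational coefficients. Formulas are in negation normal form, built from literals with ∧, ∨, and the dual operators

$$\begin{aligned}
(w,t)\models\varphi_1\,\mathsf U_{[a,b]}\,\varphi_2&\iff\exists t'\in[t+a,t+b]:\ (w,t')\models\varphi_2\text{ and }\forall t''\in[t,t']:(w,t'')\models\varphi_1,\\
(w,t)\models\varphi_1\,\mathsf R_{[a,b]}\,\varphi_2&\iff\forall t'\in[t+a,t+b]:\ (w,t')\models\varphi_2\text{ or }\exists t''\in[t,t']:(w,t'')\models\varphi_1.
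\end{aligned}$$

The bounds a, b ∈ ℕ are written in binary. We allow a > b, in which case the interval is empty. We abbreviate F_I φ = ⊤ U_I φ, G_I φ = ⊥ R_I φ, and X = F_{[1,1]}. A formula is satisfiable if it holds at time 0 of some signal.

The *strict until* sU of [1] requires φ₁ only on [t+a, t′−1]. It is excluded until Sec. 6.3.

We write |φ| for the bit length of φ, n for the size of its syntax tree, m ≥ 1 for the number of occurrences of temporal operators, and B for its largest bound. The *shape* of φ is obtained by erasing its bounds. We write φ(x) for that shape filled with the bound vector x ∈ ℕ^{2m}.

**Definition 1.** Let K ≥ 1 be an integer. A *K-perturbation* of φ(x) is a formula φ(y) with y ∈ ℕ^{2m} and |y_h − x_h| ≤ x_h/K for all h. The *condition number* κ(φ) is the least K for which all K-perturbations of φ are equisatisfiable.

Bounds smaller than K cannot move, so κ ≤ B+1.

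We call [t+a, t+b] the *window* of an operator at time t. The semantics makes sense for any choice of windows within [t, ∞), and structural induction gives the following fact.

**Lemma 1.** *Enlarging the windows of until operators and shrinking those of release operators preserves truth.*

For I = [a,b], let

$$I^{+}=[a-\lfloor a/K\rfloor,\ b+\lfloor b/K\rfloor],\qquad I^{-}=[a+\lfloor a/K\rfloor,\ b-\lfloor b/K\rfloor].$$

The formula φ^{+K} uses I⁺ in every until and I⁻ in every release, and φ^{−K} does the opposite. By Lemma 1, these are the weakest and the strongest K-perturbations of φ. Hence they are equisatisfiable exactly when K ≥ κ.

## 4 A Multi-Rate Tableau

We first give a basic tableau, which has few labels but advances one instant at a time. We then add the JUMP rule.

### 4.1 The Basic Tableau

#### 4.1.1 Example

Consider F_{[0,1000]} ψ and a clock that ticks at the multiples of 64. The requirement "ψ holds by the 15th tick from now" sets a deadline between 897 and 960, so it is stronger than the formula. With 17 ticks the deadline is between 1025 and 1088, so the requirement is weaker. The same counters work for F_{[0,1000·2^{30}]} ψ with a slower clock. Only deadlines are rounded: ψ is still evaluated at every instant.

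#### 4.1.2 Formal definition

A *ruler* ρ assigns a power of two to each t ≥ 1 and is unbounded. For a power of two p, an instant t is a *p-tick* if t = 0 or ρ(t) ≥ p. A *p-cell* is a segment (t, t′] between consecutive p-ticks, and nx_p(t) is the first p-tick strictly after t. In the *dyadic ruler*, ρ(t) is the largest power of two dividing t. Other rulers are needed only in Sec. 5.2.

A *ruled* operator carries two *grids* p, q and two *counters* ⟨i,j⟩ in place of an interval. Its window at time t is

$$\big[\mathrm{nx}_p^{\,i}(t),\ \mathrm{nx}_q^{\,j}(\mathrm{nx}_p^{\,i}(t))\big].$$

Write this window as [t+σ, t+τ]. On the dyadic ruler,

$$ip-(p-1)\le\sigma\le ip,\qquad ip+jq-(p-1)-(q-1)\le\tau\le ip+jq.\tag{1}$$

Fix a precision K ≥ 1. Let g(x) be the largest power of two not exceeding max(1, x/(3K)). The function g is nondecreasing, and

$$x<6K\,g(x),\qquad 3(g(x)-1)\le\lfloor x/K\rfloor,\qquad g(x)>1\ \Rightarrow\ 3g(x)\le x/K.\tag{2}$$

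To a nonempty interval [a,b] we assign the grids p = g(a) ≤ q = g(b) and two pairs of counters.

- *Outer counters:* i = ⌊a/p⌋, and j is least with ip+jq ≥ b+(p−1)+(q−1).
- *Inner counters:* i is least with ip ≥ a+p−1, and j = ⌊(b−ip)/q⌋. They are undefined if ip > b.

Both pairs satisfy

$$|ip-a|\le 2(p-1),\qquad |ip+jq-b|\le 3(q-1).\tag{3}$$

The *weak ruling* of φ uses outer counters for until and inner counters for release. The *strong ruling* does the opposite. An operator with an empty interval or undefined counters gets the empty window: an until becomes ⊥, and a release becomes ⊤.

**Lemma 2.** *On the dyadic ruler, φ^{−K} ⇒ strong ruling ⇒ φ ⇒ weak ruling ⇒ φ^{+K}.*

*Proof.* By (1), outer counters give a−2(p−1) ≤ σ ≤ a and b ≤ τ ≤ b+3(q−1). By (2), I ⊆ [σ,τ] ⊆ I⁺.

Inner counters give a ≤ σ ≤ a+2(p−1) and b−3(q−1) ≤ τ ≤ b, so I⁻ ⊆ [σ,τ] ⊆ I. If they are undefined, then a+⌊a/K⌋ ≥ ip > b, so I⁻ is empty. It is also empty when I is. The claim follows from Lemma 1. ∎

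Let χ be either ruling. Nodes are labeled with sets of formulas, and the root is labeled {χ}. An expansion rule replaces one formula by the contents of one of the two columns below, creating a child for each column whose condition holds. A bar *marks* an operator that is postponed to the next instant.

| Formula ψ | First child | Second child |
|---|---|---|
| φ₁ ∨ φ₂ | φ₁ | φ₂ |
| φ₁ ∧ φ₂ | φ₁, φ₂ | none |
| φ₁ U_{⟨i,j⟩} φ₂ | φ₁, φ₂, provided i = 0 | φ₁, $\bar\psi$, provided ⟨i,j⟩ ≠ ⟨0,0⟩ |
| φ₁ R_{⟨i,j⟩} φ₂, i > 0 | φ₁ | $\bar\psi$ |
| φ₁ R_{⟨0,j⟩} φ₂, j > 0 | φ₁ | φ₂, $\bar\psi$ |
| φ₁ R_{⟨0,0⟩} φ₂ | φ₁ | φ₂ |

We always expand an unmarked formula with a largest syntax tree, so no formula is expanded twice in one instant. A node is *poised* if it contains only literals and marked operators. It is rejected if its literals are inconsistent. Otherwise the following rule applies, where v is the ruler's value at the next instant.

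**STEP_v.** Drop the literals and unmark the operators. In each operator, decrement i if i > 0 and v ≥ p. If i was already 0 and v ≥ q, decrement j instead.

We write Γ S_v Γ′ if expansions followed by STEP_v can lead from Γ to Γ′. A *run* on ρ is an infinite sequence with Γ₀ = {χ} and Γ_{t−1} S_{ρ(t)} Γ_t. It is *accepted* if it reaches ∅, whose only successor is ∅.

By (2) and (3), i ≤ 6K+1 and j ≤ 6K+2. An operator therefore has at most i+j+1 ≤ 16K *variants* obtainable by decrementing. The number of labels that can appear in runs is at most

$$Q=2^{16mK}+1,$$

which does not depend on the bounds.

### 4.2 The JUMP Rule

The dyadic ruler begins 1, 2, 1, 4, 1, 2, 1. In general, for a power of two v, its first 2v−1 values are its first v−1 values, then v, then its first v−1 values again. We define the composed relations

$$J_1=\mathrm{Id},\qquad J_{2v}=J_v\,S_v\,J_v.\tag{4}$$

By induction, J_v = S_{ρ(1)} ⋯ S_{ρ(v−1)} for the dyadic ruler ρ. The same v−1 values follow every multiple of v.

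**JUMP_v.** From a label Γ at a time t divisible by v, move to any Γ′ with Γ J_v Γ′, at time t+v−1.

Let V be the least power of two with V ≥ 2mB+2. The tableau *accepts* χ if {χ} J_V ∅.

**Reconstructing signals.** For each pair in S_v, choose a rational solution of the literals in a poised node that produces the pair. For each pair in J_{2v}, choose one factorization according to (4). These choices form a *straight-line program*, that is, a grammar generating a single word, with O(Q² log V) rules of constant length. By the next proof, this word is a *witness*: every signal that extends it satisfies χ.

### 4.3 Soundness

**Lemma 3.** *If χ has an accepted run on a ruler ρ, then χ is satisfiable on ρ.*

*Proof.* The window of an operator at time t contains t exactly when i = 0, and equals {t} exactly when i = j = 0. Unless i = j = 0, removing t from the window leaves the window at t+1 of the variant produced by STEP_{ρ(t+1)}.

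Read a marked operator as the assertion that this variant holds at t+1. By the semantics of U and R, each formula in the table is then equivalent to the disjunction of its children.

Choose w(t) to satisfy the literals of the poised node used at time t. Starting from a time with label ∅, backward induction shows that all formulas of Γ_t hold at t. In particular, χ holds at 0. ∎

### 4.4 Completeness

**Lemma 4.** *If χ is satisfiable on the dyadic ruler, then it has an accepted run on that ruler, and {χ} J_V ∅.*

*Proof.* Given a satisfying signal, the equivalences in the previous proof let us always select a child whose formulas are true. No selected node is rejected, so we obtain a run.

An operator extracted at time t leaves variants in the run only until the end of its window, which is at most t+2B. The nesting depth is at most m, so Γ_t = ∅ for all t > 2mB. In particular, Γ_{V−1} = ∅. ∎

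### 4.5 Complexity

**Theorem 1.** *Let φ be a bounded STL formula without strict operators.*

1. *For any K, in time 2^{O(n+mK)}·poly(|φ|) one can either show that φ is unsatisfiable or produce a compressed witness for φ^{+K}.*
2. *Without knowing κ, one can decide whether φ is satisfiable in time 2^{O(n+mκ)}·poly(|φ|). If it is, one obtains a witness as a straight-line program with 2^{O(mκ)}·log(B+2) rules.*
3. *Satisfiability can also be decided in space poly(|φ|, κ).*

*Proof.* The expansion tree of a label is binary and has depth at most n+16mK. Consistency of literals is decidable in polynomial time by linear programming. Disequalities can be tested one at a time, because a convex set covered by finitely many hyperplanes lies in one of them.

Thus each S_v can be tabulated in time 2^{O(n+mK)}·poly(|φ|). Computing J_V takes 2 log₂V products of Boolean matrices of dimension at most Q. By Lemmas 3 and 4, this decides whether a ruling is satisfiable on the dyadic ruler. Applying the test to the weak ruling proves item 1, by Lemma 2.

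For item 2, try K = 1, 2, 4, … in turn. Answer "satisfiable" if the strong ruling is accepted, and "unsatisfiable" if the weak ruling is not. Both answers are correct by Lemma 2. Once K ≥ κ, the two ends of the chain in Lemma 2 are equisatisfiable, so one answer is given. The procedure therefore stops with K < 2κ.

For item 3, evaluate (4) recursively by enumerating the two intermediate labels, and explore expansion trees depth-first. The recursion has depth log₂V, and a label takes O(mK) bits. ∎

Next we show that large condition numbers are rare around every bound vector.

**Theorem 2.** *Let φ have no strict operators, and let ψ be a uniformly random D-perturbation of φ. For every K,*

$$\Pr[\kappa(\psi)>K]\le 8mD/K.$$

*Hence, for 0 < ε < 1, with probability at least 1−ε the satisfiability of ψ is decided exactly in time 2^{O(n+m²D/ε)}·poly(|φ|).*

*Proof.* Write φ = φ(x) and ψ = φ(Y). The entries Y_h are independent. Each is uniform on 2⌊x_h/D⌋+1 ≥ x_h/D consecutive integers and is at most 2x_h.

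Let Δ be the vector with |Δ_h| = ⌊2x_h/K⌋ whose signs weaken the formula. Let s(y) ∈ {0,1} indicate whether φ(y) is satisfiable, reading negative entries as 0. By Lemma 1, s(Y+Δ) ≥ s(Y−Δ).

If κ(ψ) > K, then ψ^{+K} is satisfiable and ψ^{−K} is not, so this inequality is strict. Therefore

$$\Pr[\kappa(\psi)>K]\le \mathbb E\,s(Y+\Delta)-\mathbb E\,s(Y-\Delta).$$

The right side is at most the total variation distance between Y+Δ and Y−Δ. By independence, that distance is at most

$$\sum_{h=1}^{2m}\frac{2|\Delta_h|}{2\lfloor x_h/D\rfloor+1}\le 2m\cdot\frac{4D}{K}.$$

The time bound follows from Theorem 1 with K = ⌈8mD/ε⌉. ∎

For example, fix a shape and take D = 1, all x_h = N, and K = ⌈log log N⌉. The tableau then runs in time polynomial in log N on all but a vanishing fraction of the bound vectors in [0,2N]^{2m}.

## 5 Optimizations

### 5.1 Removing implied formulas

**Proposition 1.** *If all lower bounds are 0 or 1, the time in Theorem 1(2) improves to 2^{O(n)}·κ^{O(m)}·poly(|φ|).*

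*Proof.* Here p = 1 and i ≤ 1, so every variant produced by STEP has i = 0. The windows of such variants of one operator are nested. We keep only the strongest variant, which has the least j for an until and the greatest j for a release. This preserves the meaning of the label, and hence Lemmas 3 and 4. There remain at most (16K+1)^m+1 labels, with expansion trees of depth at most n+m. ∎

### 5.2 Shrinking the bounds

We now show that the ratio between two time scales stops mattering, up to a tolerance, once it exceeds a threshold. The threshold depends on m and the tolerance, but not on the bounds.

Add a dummy entry x₀ = 1 to every bound vector. A real vector x* is a *Λ-rescaling* of x if:

- x*_h = λ_h x_h for positive factors λ_h, with λ₀ = 1; and
- whenever two nonzero entries have different factors, one of them is at least Λ times the other, with the same entry the larger in both x and x*.

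Comparison with x₀ shows that every entry is either unchanged or at least Λ in both vectors.

**Lemma 5.** *Let K ≥ 2, δ = 1/K, and Λ = 24mK²Q. If φ(x) is satisfiable and x\* is a Λ-rescaling of x, then φ(y) is satisfiable for some integer vector y with |y_h − x\*_h| ≤ 4δx\*_h for all h.*

*Proof.* By Lemmas 2 and 4, the weak ruling χ of φ(x) has an accepted run on the dyadic ruler. We edit the run and the ruler together, and then measure the new windows.

*Editing the run.* Sort the nonzero entries as 1 = x₀ ≤ x₁ ≤ … ≤ x_r, where r ≤ 2m. Put g_h = g(x_h) and g*_h = λ_h g_h.

Call h a *gap* if λ_h ≠ λ_{h+1}. If h is not a gap, the ratios g_{h+1}/g_h and g*_{h+1}/g*_h are equal. At a gap both are at least Λ/(6K) = 4mKQ ≥ Q+2, because x/(6K) < g(x) ≤ x for x ≥ 1.

Process the gaps in increasing order. At gap h, consider a g_{h+1}-cell made of at least Q+2 g_h-cells. Among its first Q+1 interior g_h-ticks, two instants t < t′ carry the same label. Deleting or repeating the segment (t,t′], in both the ruler and the run, gives another accepted run. The segment consists of at most Q whole g_h-cells and contains no g_{h+1}-tick.

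By such edits, we bring the number of g_h-cells in every g_{h+1}-cell to within Q of g*_{h+1}/g*_h. The relative error is at most 1/(4mK), and the corresponding counts at other levels are unaffected. There are at most 2m gaps. Hence every g_h-cell of the final ruler has length between (1−δ)g*_h and (1+δ)g*_h. By Lemma 3, χ is satisfiable on this ruler.

*Measuring the windows.* Take an operator of χ with original interval [a,b] and new window [t+σ, t+τ]. Write a* = λa and b* = μb, taking λ = μ if a = 0.

If q = 1, then a, b < 6K are unchanged, and (3) gives σ = a* and τ = b*. Assume now q > 1, so that 3q ≤ δb. Counting cells gives

$$(1-\delta)\lambda(i-1)p\le\sigma\le(1+\delta)\lambda ip,\qquad(1-\delta)\mu(j-1)q\le\tau-\sigma\le(1+\delta)\mu jq.$$

If p = 1, then σ = a = a*. Otherwise 3p ≤ δa, and (3) gives (1−δ)²a* ≤ σ ≤ (1+δ)²a*. For τ there are two cases.

- If λ = μ, adding the two estimates and using (3) gives (1−δ)(1−2δ)b* ≤ τ ≤ (1+δ)²b*.
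- If λ ≠ μ, then a ≤ b/Λ and a* ≤ b*/Λ. Hence ip ≤ δb and σ ≤ δb*. By (3), (1−δ)(1−3δ)b* ≤ τ ≤ ((1+δ)²+δ)b*.

Thus |σ−a*| ≤ 4δa* and |τ−b*| ≤ 4δb* at every time t. For an until, define its interval in y as [min σ, max τ], with the extrema taken over t. For a release, take [max σ, min τ].

*Removed operators.* If a release was replaced by ⊤, its interval I⁻ is empty. We give it the interval

$$\big[\,\lceil\lambda(a+\lfloor a/K\rfloor)\rceil,\ \lfloor\mu(b-\lfloor b/K\rfloor)\rfloor\,\big].$$

This is empty if λ = μ or b = 0. In the remaining case, emptiness of I⁻ gives 4a > b, so a is the larger entry and a* ≥ Λb*. The interval is again empty.

For an until replaced by ⊥, and for operators nested inside removed ones, any bounds will do, so we round x*. All these choices meet the tolerance, since every changed entry of x* is at least Λ.

By Lemma 1, the signal satisfying χ on the new ruler satisfies φ(y). ∎

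**Theorem 3.** *Given K and a formula φ without strict operators, one can compute in time poly(|φ|, K) a formula φ′ of the same shape, with bounds of O(m²K) bits, such that*

$$\varphi\text{ is satisfiable}\ \Rightarrow\ \varphi'\text{ is satisfiable}\ \Rightarrow\ \varphi^{+K}\text{ is satisfiable}.$$

*In particular, φ and φ′ are equisatisfiable if κ(φ) ≤ K.*

*Proof.* Use Lemma 5 at precision 10K, so that δ = 1/(10K) and Λ = 2^{O(mK)}. Sort the nonzero entries of x as before, and define

$$x^*_0=1,\qquad x^*_{h+1}/x^*_h=\min(x_{h+1}/x_h,\ 3\Lambda).$$

This is a 3Λ-rescaling of x with entries at most (3Λ)^{2m}. Let z be the weakest integer vector within relative distance 4δ of x*, and put φ′ = φ(z). The first implication follows from Lemmas 5 and 1.

For the second, put z*_h = z_h/λ_h. Each z_h lies between 0.6x*_h and 1.4x*_h. Passing from x* to z, or from x to z*, therefore changes the ratio of two entries by a factor less than 3. Hence z* is a Λ-rescaling of z.

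If φ(z) is satisfiable, Lemma 5 gives a satisfiable φ(y) with

$$|y_h-x_h|\le(8\delta+16\delta^2)x_h\le x_h/K.$$

This is a K-perturbation of φ, so φ^{+K} is satisfiable. ∎

## 6 Limits of Jumping

In this section we use Boolean and finite-valued variables, encoded by real ones in the usual way.

### 6.1 Wide intervals are not enough

**Proposition 2.** *There is a fixed shape whose satisfiability problem is PSPACE-hard on instances that use only X and operators F and G with lower bound 0.*

*Proof.* Take a PSPACE-complete language decidable in linear space, and encode a nonempty input u as the number v with binary expansion 1u. We use the standard simulation of tapes by counters [17], after cutting the tape into a constant number of short pieces. It gives a fixed deterministic counter machine that decides the language from initial values (v,0,…,0) and keeps all counters in [0,v].

Each step tests the counters for zero and changes each by at most 1. The machine halts within H = v^{O(1)} steps, after which its state repeats.

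For d ≥ 2, the formula

$$\mathrm{Next}_d(z)=\mathsf X\big(\mathsf G_{[0,d-2]}\neg z\wedge\mathsf F_{[0,d-1]}z\big)$$

says that z next holds exactly d instants later. Its shape does not depend on d.

Let N = v+2. A marker z₀ holds at time 0 and obeys z₀ → Next_N(z₀), so it divides time into rounds of length N. Counter h has value e in a round if z_h holds at offset e. Initially we require ¬z₁ ∧ Next_v(z₁), and z_h for h > 1.

The zero tests can be read at the first instant of a round. Auxiliary variables store the state and the resulting transition throughout the round, and pass on the new state at the next marker. These conditions need only X. For each e ∈ {−1,0,1}, we require that if z_h holds and the stored transition adds e to counter h, then Next_{N+e}(z_h) holds.

Place these rules under G_{[0,HN]}, together with the requirement that the state is not rejecting. By induction on rounds, the rules force the signal to describe the computation. The formula is therefore satisfiable exactly when the machine accepts. ∎

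Since κ ≤ B+1, the dependence on κ in Proposition 1 cannot be made polylogarithmic unless P = PSPACE.

### 6.2 The size of witnesses

**Proposition 3.** *For all ℓ ≥ 1 and K ≥ 2 there is a satisfiable formula with n = O(ℓ), κ ≤ K, and log B = O(ℓK), all of whose witnesses need straight-line programs of size 2^{Ω(ℓK)}.*

*Proof.* Let W = ℓ(K−1)+2. A shift by W is expressed by two X operators and ℓ nested operators F_{[K−1,K−1]}. Require Boolean variables s and c to hold at time 0. Using X and ℓ nested operators G_{[0,K−1]}, require s to be false on [1,W−1]. Under G_{[0,T]}, with T = W·2^W, require

$$s(t+W)=s(t),\qquad d(t+W)=d(t)\oplus c(t),\qquad c(t+1)=s(t+1)\vee(d(t)\wedge c(t)).$$

The formula is satisfiable for every T, and T is the only bound that a K-perturbation can move. Hence κ ≤ K.

Successive blocks of d of length W count in binary modulo 2^W, so every witness has at least 2^W distinct factors of length W. A straight-line program of size r generates at most rW such factors [18]. ∎

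### 6.3 The strict until

The tableaux of [1, 2] begin by rewriting their input with strict operators. This preserves meaning, but Lemma 1 does not hold for strict operators. Indeed, for a ≤ b, the formula ⊥ sU_{[a,b]} β says that β holds *exactly* a instants later. As long as the interval stays nonempty, a perturbation changes the length of this delay but leaves it exact. We show that one such delay is enough to defeat every jump rule.

We use Žák's hierarchy theorem [19]: if t₁ and t₂ are time-constructible and t₁(k+1) = o(t₂(k)), then some unary language belongs to NTIME(t₂) but not to NTIME(t₁).

**Theorem 4.** *Consider formulas whose temporal operators are F, G, and a single occurrence of sU.*

1. *Satisfiability is NEXPTIME-hard even for formulas with κ ≤ 4.*
2. *There are γ > 0 and formulas Ψ₁, Ψ₂, … of one fixed shape, with κ(Ψ_k) ≤ 4 and largest bounds B_k = 2^{Θ(k)}, with the following property. Every correct deterministic algorithm, for infinitely many k, takes at least B_k^γ steps on every 4-perturbation of Ψ_k.*

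*Proof.* Let M be a nondeterministic one-tape machine, and let N ≥ 4. We consider nonempty inputs of length at most N on which every computation halts in fewer than N steps.

*Configurations.* Write a configuration as an infinite sequence over a fixed alphabet {1,…,s}. It has an end marker ▷ at position 0 and is padded with blanks □. The scanned cell also records the state and the next transition. We assume that the first transition is forced, that accepting configurations repeat, and that rejecting ones have no successor. Thus M accepts if and only if it can make N steps, and in that case it can continue forever.

There is a set-valued function f such that the successors of a configuration C are exactly the sequences C′ with C′₀ = ▷ and C′_h ∈ f(C_{h−1}, C_h, C_{h+1}) for h ≥ 1. We may assume

$$f(\square,\square,\square)=f(\square,\square,\triangleright)=\{\square\},\qquad f(\cdot,\triangleright,\cdot)=\{\triangleright\}.$$

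*Sending symbols through one delay.* Encode a symbol e by the word 110 0^{e−1} 1 0^{s−e} 0, of length c = s+4. In a concatenation of codes, 11 occurs only at the start of a code. We impose three conditions on Boolean signals α and β:

- α spells the codes of symbols z₀, z₁, …, starting at time 0.
- β spells the codes of symbols y₀, y₁, …, starting at some offset o < c.
- z₀ = ▷, and z_h ∈ f(y_{h−1}, y_h, y_{h+1}) for h ≥ 1.

Introduce finite-valued variables that hold t mod c, o, y_{⌊t/c⌋}, and z_{⌊t/c⌋} at time t. The conditions then become an initial formula ι and an invariant θ. Both depend only on M and use only X. Let

$$\Psi=\iota\wedge\mathrm{Init}\wedge\mathsf G_{[0,\,48cN^2]}\Big(\theta\wedge\big(\neg\alpha\vee(\bot\ \mathsf{sU}_{[12cN,\,24cN]}\ \beta)\big)\Big),$$

where Init will be specified below.

In any 4-perturbation of Ψ, the strict until is an exact delay by some a′ ∈ [9cN, 15cN], and the outer G extends at least to 36cN². Put A = ⌊a′/c⌋ ∈ [9N, 15N].

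Each 11 of α must reappear in β after a′ instants, which forces o = a′ mod c. The remaining 1 of each code then forces y_{h+A} = z_h. Therefore

$$y_A=\triangleright,\qquad y_{h+A}\in f(y_{h-1},y_h,y_{h+1})\quad\text{for }1\le h\le NA.\tag{5}$$

All instants involved lie within the outer G, since (N+1)A ≤ 30N².

*Simulation.* Cut y into rows of length A. Suppose that the first 3N symbols of row 0 agree with an initial configuration. We claim that, for r ≤ N, the first 3N−r symbols of row r agree with a configuration reachable in r steps. The inductive step applies (5) to those positions and pads with blanks. The padding is legitimate because reachable configurations are blank beyond position N+1. Taking r = N shows that M accepts.

Conversely, suppose that M accepts. Use the configurations of an accepting computation, truncated to length A, as the rows of y. Set z_h = y_{h+A} and o = a′ mod c. By our conventions on f, this satisfies ι and the body of the outer G at all times.

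*Item 1.* Let M decide a NEXPTIME-complete language. For an input u with initial configuration C, take N = 2^{poly(|u|)} and

$$\mathrm{Init}=\bigwedge_{h=0}^{|u|}\mathsf X^{ch}(y=C_h)\ \wedge\ \mathsf X^{c(|u|+1)}\,\mathsf G_{[0,4cN]}(y=\square).$$

Here powers of X are written out, so they cannot be perturbed. In every 4-perturbation, Init fixes at least the first 3N and fewer than the first 9N symbols to those of C. Hence every 4-perturbation of Ψ is satisfiable exactly when M accepts u.

*Item 2.* Choose a unary language L in NTIME(4^k) but not in NTIME(2^k). Let M accept 1^r exactly when 1^{⌊log₈ r⌋} ∈ L. Put E = 8^k. Choose N = 2^{Θ(k)}, with N ≥ 8E, larger than the running time of M on inputs of length less than 8E.

Let Init fix y₀ and y₁ as in the initial configuration on a unary input, and also require

$$\mathsf X^{2c}\Big(\mathsf G_{[0,2cE]}(y=1)\ \wedge\ \mathsf G_{[4cE,4cN]}(y=\square)\ \wedge\ \mathsf G_{[0,4cN]}\big(y=1\vee(y=\square\wedge\mathsf X(y=\square))\big)\Big).$$

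Call the resulting formula Ψ_k. Its shape does not depend on k.

In every 4-perturbation, Init forces the first 3N symbols to describe an input 1^r with E ≤ r < 8E, and it permits r = 3E+1. Thus every 4-perturbation of Ψ_k is satisfiable exactly when 1^k ∈ L. In particular, κ(Ψ_k) ≤ 4.

Suppose that a correct algorithm, for all but finitely many k, takes fewer than B_k^γ steps on some 4-perturbation of Ψ_k. We could then recognize L by guessing the O(k) bits of a perturbation and simulating the algorithm for that many steps. For a sufficiently small constant γ, this places L in NTIME(2^k), a contradiction. ∎

Theorem 4 applies to MLTL as well, since all variables in the construction can be encoded by Boolean ones.

## 7 Conclusion

With the usual STL until, long intervals can be skipped whenever the verdict does not depend on their precise lengths. Our tableau finds the necessary precision by itself, and for a fixed shape that precision is small on most bound vectors. Formulas whose verdict depends on a long exact delay, or on an exact coincidence between large bounds, can remain hard. A strict until can keep such a delay exact under perturbation, so the analysis must be applied before translation into strict normal form.

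The results are theoretical. The constants in the exponents are large, and we have not implemented the method. A natural next step is to represent the relations J_v symbolically and to measure the condition numbers of existing benchmarks.
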